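# Benign Non-Convex STFT Phase Retrieval at Constant Rank: Random Short Windows and Block-Regular Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signals and images are usually recovered from the magnitude of their short-time Fourier transform (STFT) by local optimization. We study the global geometry of the intensity least-squares loss when the unknown is replaced by $p$ incoherent modes. We assume that the window has i.i.d. real Gaussian entries and that each sample is covered by at least $C\log^6N$ of its shifts, where $N$ is the side length of the signal. The signal is fixed, and has comparable non-zero energies on neighboring blocks whose side is a quarter of the window length. We prove that, with high probability and for all $p$ above a constant, every second-order critical point of the noise-free loss is the true signal. With noise, its error on window-sized patches is at most a constant times the noise level. The constants depend only on the dimension and on the energy ratio of neighboring blocks. Thus no initialization is needed, and $O(\log^6N)$ measurements per unknown suffice. Additional modes are necessary: for one-dimensional signals with comparable block energies throughout, the single-mode loss has spurious local minima once the window is short enough relative to $N$.

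## I. Introduction

In ptychography and in spectrogram inversion, a window of length $W$ slides over a signal of length $N$ in steps of $L$, and the Fourier magnitude of each section is recorded. The regime of practical interest is $1\ll L<W\ll N$. Generic signals are determined by few such measurements [2], [4]. Provable algorithms are known for maximal overlap, $L=1$ [1]–[3], and for specially designed full-length windows [5]. In practice, however, one minimizes a non-convex loss by a local method.

Bendory, Eldar and Boumal [1] analyzed this approach for the empirical risk (ER), that is, the squared error in the intensities. They found a basin of attraction of radius $1/(8\sqrt N W^2)$ for $L=1$, a rectangular window and real unit-norm signals of constant modulus. Their initialization provably reaches the basin only if $W\ge (N+1)/2$, where a closed-form solution exists anyway. They left open a recovery theory for short windows and the case $L>1$.

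Global results are available for other measurement models. The ER has no spurious local minima for sufficiently many independent Gaussian measurements [6]. McRae [7] showed that replacing the unknown vector by a matrix with $p$ columns, as in the Burer–Monteiro method [8], compensates for a poor condition number. Using his criterion, Cai, Jin, Wu and Xia [9] proved that $p=O(\log^5N)$ suffices for $O(\log N)$ coded diffraction patterns with independent full-length masks. In ptychography, such columns are known as incoherent object modes [10].

Two obstacles separate these results from the STFT. First, a short window barely detects a slow drift of the phase. The global condition number in [7, Theorem 2] is therefore at least of order $(N/W)^2$ for signals with evenly spread energy, and so is the rank that it requires. Second, all the masks are shifts of one vector, so they are strongly dependent.

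We overcome both obstacles. Our main result, Theorem IV.2, concerns a Gaussian window with polylogarithmic overlap and a fixed signal whose neighboring blocks have comparable energies. It states that **a constant number of modes removes every spurious second-order critical point**. The constant does not depend on $N$, $W$ or $L$, and the result covers images as well as one-dimensional signals. To the best of our knowledge, it is the first global landscape guarantee for the STFT with short windows. The proof has two parts.

- The first is deterministic. It bounds the required rank by the condition number of a single patch. The model for this step is the theorem of McRae and Boumal [11] that low-rank relaxations of noise-free synchronization are benign on every connected graph. We borrow their use of a random test direction. Here neither magnitudes nor pairwise products are observed, and no upper restricted isometry is assumed.
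- The second shows that this local condition number is bounded by a constant. We use the tangent–normal decomposition and an inexact dual certificate, as in [12]. As in [9], a small set of large measurements must be discarded. The main new estimate, Lemma V.3, does this without a logarithmic loss and for shifts of a single window. A related uniform estimate for independent Gaussian masks appears in [13].

Section II formulates the problem, and Section III treats uniqueness and stability. Section IV states the landscape results, and Section V contains the proofs. Section VI discusses limitations. Technical lemmas are proved in the Appendix.

We write $\|\cdot\|_*$ and $\|\cdot\|_F$ for the nuclear and Frobenius norms, and $|v|$ for the Euclidean norm of a row vector. For an index set $A$, $x_A$ is the restriction of a vector (extended by zero when needed) and $X_A$ is a principal submatrix. Integrals over $\mathbb T^d$ are normalized to total mass one. The constants $C,c$ and those implied by $\lesssim$ depend only on the dimension $d$ and on the parameter $\rho$ of Definition II.1.

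## II. Problem Formulation

The signal $x\in\mathbb C^{N^d}$ is indexed by $\mathbb Z_N^d$. Signals and matrices indexed by $\mathbb Z_N^d$ are extended periodically to $\mathbb Z^d$. We assume throughout that $W\le N$, and that $b:=W/4$ is a multiple of $L$ and a divisor of $N$.

The real window $g$ is supported on $Q=\{0,\dots,W-1\}^d$. For $m\in L\mathbb Z^d$, put $Q_m=m+Q$ and
$$Tx(m,\theta)=\sum_{n\in Q_m}x[n]\,g[n-m]\,e^{-in\cdot\theta}.$$
Each sample is covered by $K:=(W/L)^d$ windows. For a DFT size $N_f\ge 2W-1$, the data are
$$Z[m,k]=|Tx(m,2\pi k/N_f)|^2+\xi[m,k].$$
Here $m$ runs over one period, $k\in\mathbb Z_{N_f}^d$, and $\xi$ is arbitrary real noise. For $N_f=2W$ there are $2^dKN^d$ measurements. We normalize the data norm as $\|\xi\|^2=K^{-1}N_f^{-d}\sum_{m,k}\xi[m,k]^2$.

For $U\in\mathbb C^{N^d\times p}$, let $TU(m,\theta)$ be the row vector of the transforms of its columns. The $p$-mode empirical risk is
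$$f_p(U)=\tfrac12\big\||TU|^2-Z\big\|^2 .$$
For $d=p=1$ and $N_f=N$, this is the loss of [1], up to scaling and a reflection of the window. The lifted measurement map is
$$\mathcal A(X)(m,\theta)=\sum_{n,n'}X[n,n']\,g[n-m]\,g[n'-m]\,e^{-i(n-n')\cdot\theta},$$
so that $\mathcal A(UU^*)=|TU|^2$.

Each $\mathcal A(X)(m,\cdot)$ is a trigonometric polynomial of degree less than $W$ in each variable. Projecting $\xi[m,\cdot]$ onto these polynomials changes $f_p$ by a constant and does not increase $\|\xi\|$. Grid averages of products of two such polynomials equal their integrals. We may therefore treat $\theta$ as continuous. The data norm becomes the $L^2(\mu)$ norm over one period, where $\int F\,d\mu=K^{-1}\sum_m\int F(m,\theta)\,d\theta$.

For $j\in\mathbb Z^d$, define the discrete cubes
$$B_j=jb+[0,b)^d,\qquad J_j=jb+[-b,b)^d,\qquad D_j=jb+[-6b,6b)^d .$$
If a window meets $J_j$, then it lies in $D_j$. If it also meets $J_k$, then $J_k\subset D_j$.

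**Definition II.1.** A signal is *$\rho$-regular* if $0<\|x_{B_j}\|^2\le\rho\|x_{B_k}\|^2$ whenever $\|j-k\|_\infty\le1$.

Regular signals may be sparse, and their local energy may vary exponentially across the domain. Some condition at this scale is needed: for $d=1$, two runs of $W$ zeros can cut the signal into parts whose relative phase is not measured.

**Definition II.2.** For $X\succeq0$, let $\Delta=X-xx^*$ and $e_j=\|\Delta_{D_j}\|_*$. The *patch error* is
$$\operatorname{Err}(X)=\Big(\sum_je_j^2\Big)^{1/2},$$
where $j$ runs over one period.

**Definition II.3.** A point $U$ is *$(\varepsilon_1,\varepsilon_2)$-critical* if $\|\nabla f_p(U)\|_F\le\varepsilon_1$ and $\nabla^2f_p(U)\succeq-\varepsilon_2I$, with derivatives taken over the reals. It is *second-order critical* if it is $(0,0)$-critical.

Every local minimum is second-order critical.

## III. Uniqueness and Stability

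The patch error controls the global error.

**Proposition III.1.** *Let $x$ be $\rho$-regular. Then $\operatorname{Err}(UU^*)=0$ if and only if $U=xv$ for a unit row vector $v$. If all the energies $\|x_{B_j}\|^2$ lie in $[1,\rho]$, then*
$$\min_{|v|=1}\|U-xv\|_F^2\lesssim (N/W)^{2+d/2}\operatorname{Err}(UU^*).$$

*Proof.* See Appendix A. ∎

We next define the local condition number. Put
$$a=Tx,\qquad E_j=\|x_{D_j}\|^2,\qquad \Omega_j=\{m:Q_m\cap J_j\neq\emptyset\}\times\mathbb T^d .$$
Let $\psi\ge0$ be the Fejér kernel on $\mathbb T^d$ whose Fourier coefficients are $\chi[n]=\prod_i(1-|n_i|/b)_+$. It has integral one. Convolution with $\psi$ acts on the variable $\theta$.

**Definition III.2.** A window is *$(\sigma,\beta)$-conditioned at $x$* if
$$\operatorname{Err}(X)\le\sigma\|\mathcal A(X-xx^*)\|\quad\text{for all }X\succeq0,\tag{1}$$
$$\int_{\Omega_j}\big(|a|^2+\psi*|a|^2\big)|Th|^2\,d\mu\le\beta E_j\|h\|^2\quad\text{for all }j\text{ and }h\in\mathbb C^{D_j}.\tag{2}$$

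**Theorem III.3.** *There are constants $C_0,\sigma,\beta$, depending only on $d$ and $\rho$, with the following property. Fix a $\rho$-regular signal $x$, let $g$ have i.i.d. $\mathcal N(0,1)$ entries on $Q$, and suppose that $K\ge C_0\log^6N$. Then $g$ is $(\sigma,\beta)$-conditioned at $x$ with probability at least $1-N^{-10}$.*

*Proof.* See Section V-B. ∎

## IV. Theory

The first result applies to any window and involves no randomness.

**Theorem IV.1.** *Let $x$ be $\rho$-regular and let $g$ be $(\sigma,\beta)$-conditioned at $x$. If $p\ge C(1+\beta\sigma^2)$, then every $(\varepsilon_1,\varepsilon_2)$-critical point of $f_p$ satisfies*
$$\operatorname{Err}(UU^*)^2\lesssim\sigma^2\Big(\|\xi\|^2+\varepsilon_1\|U\|_F+\varepsilon_2\big(\|x\|^2+\|U\|_F^2\big)\Big).\tag{3}$$

*Proof.* See Section V-A. ∎

Together with Theorem III.3 and Proposition III.1, this gives our main result.

**Theorem IV.2.** *There are constants $C_0,C,p_0$, depending only on $d$ and $\rho$, with the following property. In the setting of Section II, fix a $\rho$-regular signal $x$, let $g$ have i.i.d. $\mathcal N(0,1)$ entries on $Q$, and suppose that*
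$$(W/L)^d\ge C_0\log^6N .$$
*With probability at least $1-N^{-10}$, the following hold for all $p\ge p_0$ and all $\xi$.*

1. *If $\xi=0$, every second-order critical point of $f_p$ has the form $U=xv$ with $|v|=1$.*
2. *In general, every second-order critical point satisfies $\operatorname{Err}(UU^*)\le C\|\xi\|$.*
3. *Every $(\varepsilon_1,\varepsilon_2)$-critical point satisfies (3) with $\sigma\le C$.*

By (1), the sublevel sets of $f_p$ are bounded. A second-order trust-region method therefore reaches any positive tolerances $\varepsilon_1,\varepsilon_2$ from any starting point [14]. For $N_f=2W$, a gradient or a Hessian–vector product costs $O(pKN^d\log W)$ operations.

To obtain a signal from $U$, take its best rank-one approximation $\hat x\hat v$ with $|\hat v|=1$. For every unit $v$,
$$\min_\phi\|\hat x-e^{i\phi}x\|\le\|\hat x\hat v-xv\|_F\le2\|U-xv\|_F .$$

Theorem IV.2 is false for $p=1$. The obstruction is the analogue of the twisted states of oscillator rings [15].

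**Proposition IV.3.** *Let $d=1$ and $\xi=0$, and suppose that all block energies lie in $[1,\rho]$. On the event of Theorem III.3, $f_1$ has at least $\lfloor c\sqrt{N/W}\rfloor$ non-global local minima, no two of which agree up to global phase.*

*Proof.* See Section V-C. ∎

## V. Proofs

We repeatedly use the following decomposition. Let $J\subset A$ be finite index sets with $0<\|x_A\|\lesssim\|x_J\|$, and restrict all vectors and matrices to $A$. Put $\varphi=x_J/\|x_J\|^2$ and $P=I-x\varphi^*$. Then $\varphi^*x=1$, $Px=0$ and $\|P\|\lesssim1$. Hence
$$\Delta=\Delta^\perp+xh^*+hx^*,\qquad \Delta^\perp:=P\Delta P^*=PXP^*\succeq0,\qquad h:=\Delta\varphi-\tfrac12(\varphi^*\Delta\varphi)x,\tag{4}$$
and $\operatorname{tr}\Delta^\perp+\|x_A\|\|h\|\lesssim\|\Delta_A\|_*$.

We write $\varphi_j=x_{J_j}/\|x_{J_j}\|^2$. By regularity, every block inside $D_j$ has energy comparable to $E_j$.

### A. Proof of Theorem IV.1

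Let $\Delta=UU^*-xx^*$, $u=TU$, $r=\mathcal A(\Delta)=|u|^2-|a|^2$ and $s=r-\xi$. Differentiation gives
$$\langle\nabla f_p(U),U\rangle=2\langle s,|u|^2\rangle,\qquad \nabla^2f_p(U)[V,V]=2\langle s,|TV|^2\rangle+\big\|2\operatorname{Re}\big((TV)u^*\big)\big\|^2 .\tag{5}$$

*Step 1: local orientations.* Set $v_j=\varphi_j^*U$ if this row has norm at most $2$, and $v_j=0$ otherwise. We claim that, whenever $\Omega_j\cap\Omega_k\ne\emptyset$,
$$|v_jv_k^*-1|\lesssim\min\{1,e_j/E_j\},\qquad \|(x-Uv_j^*)_{D_j}\|^2\lesssim e_j^2/E_j .\tag{6}$$
If neither row was reset, this follows from the identities $v_jv_k^*-1=\varphi_j^*\Delta\varphi_k$ and $x-Uv_j^*=-\Delta\varphi_j$. If the row with index $l\in\{j,k\}$ was reset, then $\varphi_l^*\Delta\varphi_l>3$. Since $J_l\subset D_j$, this forces $e_j\gtrsim E_j$, and the first bound follows. For the second bound, either $v_j$ was not reset and the identity applies, or $v_j=0$ and the left side is $E_j\lesssim e_j^2/E_j$.

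*Step 2: a random direction.* The functions $\chi_j[n]=\chi[n-jb]$, $j\in\mathbb Z^d$, form a partition of unity, and $\chi_j$ is supported in $J_j$. Let $u_j=T(\chi_jU)$. Then $\sum_ju_j=u$, and $u_j$ vanishes outside $\Omega_j$. Moreover, $u_j$ is the convolution of $u$ with a modulation of $\psi$, so Jensen's inequality gives
$$|u_j|^2\le\psi*|u|^2\le\psi*|a|^2+\psi*|r| .\tag{7}$$

Let $\gamma\in\mathbb C^p$ be a Gaussian column with $\mathbb E\gamma\gamma^*=I$ and $\mathbb E\gamma\gamma^T=0$. Define the periodic matrix $V$ by its rows:
$$V[n]=x[n]\gamma^*-(U[n]\gamma)\sum_j\chi_j[n]v_j .$$
Then $\mathbb E\|V\|_F^2\le p\|x\|^2+4\|U\|_F^2$ and $TV=a\gamma^*-\sum_j(u_j\gamma)v_j$. Put
$$z_j=a-uv_j^*=T(x-Uv_j^*),\qquad F=\sum_{j,k}(v_jv_k^*-1)\,u_ju_k^*,\qquad G=\sum_j\bar z_ju_j .$$
Expanding, we find
$$\mathbb E|TV|^2=p|a|^2+|u|^2+F,\qquad \operatorname{Re}\big((TV)u^*\big)=\operatorname{Re}(G\gamma).$$
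Substituting in (5) and using $|a|^2=|u|^2-r$ yields
$$\tfrac12\mathbb E\,\nabla^2f_p(U)[V,V]=-p\langle s,r\rangle+(p+1)\langle s,|u|^2\rangle+\langle s,F\rangle+\|G\|^2 .\tag{8}$$

*Step 3: bounds on $F$ and $G$ that do not involve $p$.* Let $r_j$ be the $L^2(\mu)$ norm of $r$ on $\Omega_j$. Each $\Omega_j$ meets a bounded number of the others, so $\sum_jr_j^2\lesssim\|r\|^2$ over one period.

By (6), $|F|\lesssim\sum_j\min\{1,e_j/E_j\}|u_j|^2$. Taking $h=x_{D_j}$ in (2) gives $\int_{\Omega_j}|a|^4d\mu\le\beta E_j^2$. By (7) and Young's inequality, the $L^2(\mu)$ norm of $|u_j|^2$ is then at most $\sqrt\beta E_j+r_j$. Hence
$$\|F\|^2\lesssim\sum_j(\beta e_j^2+r_j^2).$$

For $G$, (2) and (6) give
$$\int_{\Omega_j}\big(|a|^2+\psi*|a|^2\big)|z_j|^2\,d\mu\lesssim\beta e_j^2 .\tag{9}$$
Let $y_j^2=\int_{\Omega_j}|z_j|^4d\mu$. Since $|v_j|\le2$, we have $|z_j|^2\lesssim|a|^2+|r|$ pointwise. Thus $y_j^2\lesssim\beta e_j^2+y_jr_j$, and so $y_j\lesssim\sqrt\beta e_j+r_j$. By (7) and (9),
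$$\|G\|^2\lesssim\sum_j\int_{\Omega_j}|z_j|^2|u_j|^2d\mu\lesssim\sum_j(\beta e_j^2+y_jr_j)\lesssim\sum_j(\beta e_j^2+r_j^2).$$
With (1), we obtain $\|F\|^2+\|G\|^2\lesssim(1+\beta\sigma^2)\|r\|^2$.

*Step 4: conclusion.* We have $\langle s,r\rangle\ge\frac12(\|r\|^2-\|\xi\|^2)$ and $\langle s,F\rangle\le\|r\|^2+\|\xi\|^2+\|F\|^2$. At an $(\varepsilon_1,\varepsilon_2)$-critical point, (5) and (8) therefore imply
$$\frac p2\big(\|r\|^2-\|\xi\|^2\big)\le C(1+\beta\sigma^2)\|r\|^2+\|\xi\|^2+\frac{p+1}2\varepsilon_1\|U\|_F+\frac{\varepsilon_2}2\big(p\|x\|^2+4\|U\|_F^2\big).$$
If $p\ge4C(1+\beta\sigma^2)$, the first term on the right is absorbed on the left. Dividing by $p$ and applying (1) proves (3). ∎

### B. Proof of Theorem III.3

We need three lemmas. The first uses positivity to pass from small patches to large ones.

**Lemma V.1.** *If $x$ is $\rho$-regular and $X\succeq0$, then $e_j\lesssim\sum_{\|k-j\|_\infty\le5}\|\Delta_{J_k}\|_*$.*

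*Proof.* See Appendix A. ∎

For the other two, let $g$ be Gaussian and let $D$ be one of the cubes $D_j$. Let $\mathcal M\subset L\mathbb Z^d$ be a fixed set of at least $2^{-d}K$ shifts with $Q_m\subset D$. Then $|\mathcal M|\le3^dK$. We write $\operatorname{avg}_m$ for the average over $\mathcal M$, $\nu$ for the uniform probability measure on $\mathcal M\times\mathbb T^d$, and $\|\cdot\|_{(q)}$ for the $L^q$ norm of a random variable.

**Lemma V.2.** *Fix unit vectors $y,y'\in\mathbb C^D$ and let $q\ge2\log N$. Let $\mathcal Q(h,h')$ be any one of the forms*
$$\int Th\,\overline{Th'}\,d\nu,\qquad \int Ty\,\overline{Ty'}\;Th\,\overline{Th'}\,d\nu,\qquad \int\overline{Ty\,Ty'}\;Th\,Th'\,d\nu .$$
*Then, with suprema over the unit ball of $\mathbb C^D$,*
$$\Big\|\sup_{h,h'}|\mathcal Q-\mathbb E\mathcal Q|\Big\|_{(q)}\lesssim\frac{q^2}{\sqrt K},\qquad \Big\|\sup_h\int|Ty|^4|Th|^2d\nu\Big\|_{(q)}\lesssim1+\frac{q^3}{\sqrt K}.$$

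*Proof.* See Appendix B. ∎

**Lemma V.3.** *For every $\eta>0$ there are $\tau$ and $C_\eta$, depending only on $\eta$ and $d$, such that if $K\ge C_\eta\log N$, then with probability at least $1-N^{-20}$,*
$$\sup_{h\in\mathbb C^D,\ \|h\|\le1}\ \int|Th|^2\,\mathbf 1\{|Th|>\tau\}\,d\nu\le\eta .$$

*Proof.* See Appendix D. ∎

For a matrix $Y$ on $D$, write $Y_m=Y_{Q_m}$. For fixed Hermitian $Y$ and $\Delta$, the three pairings in Wick's formula give
$$\mathbb E\int\mathcal A(Y)\mathcal A(\Delta)\,d\nu=\mathcal B(Y,\Delta):=\operatorname{avg}_m\Big[\operatorname{tr}Y_m\operatorname{tr}\Delta_m+\operatorname{tr}(Y_m\Delta_m)+\sum_{n\in Q_m}Y[n,n]\Delta[n,n]\Big].\tag{10}$$
In particular, $|\mathcal B(Y,\Delta)|\le3\|Y\|_*\|\Delta\|_*$.

Let $\varepsilon\in(0,1)$ be a constant to be chosen. Take $q=C\log N$ in Lemma V.2, and take $C_0$ large in terms of $\varepsilon$. Spectral decomposition and Markov's inequality show that, for each fixed $Y$, with probability at least $1-N^{-d-20}$,
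$$\Big|\int\mathcal A(\Delta)\,d\nu-\operatorname{avg}_m\operatorname{tr}\Delta_m\Big|\le\varepsilon\|\Delta\|_*,\qquad \Big|\int\mathcal A(Y)\mathcal A(\Delta)\,d\nu-\mathcal B(Y,\Delta)\Big|\le\varepsilon\|Y\|_*\|\Delta\|_*\tag{11}$$
for all Hermitian $\Delta$ simultaneously.

We apply Lemma V.2 in this way a bounded number of times for each $j$. By translation invariance, Lemma V.3 is needed only once. A union bound then gives the stated probability.

*Step 1: the upper bound (2).* Let $\mathcal M$ consist of the shifts in $\Omega_j$. On $\Omega_j$, the function $\psi*|a|^2$ is an average of spectrograms of modulations of $x_{D_j}$. Hence $|a|^2+\psi*|a|^2=\mathcal A(Y)$ for a fixed $Y\succeq0$ of trace $2E_j$. Now (11) with $\Delta=hh^*$ gives (2) with $\beta\lesssim1$.

For the rest of the proof, write $J=J_j$, $D=D_j$ and $e=e_j$. Let $\mathcal M=\{m:J\subset Q_m\}$, which has $(W/(2L)+1)^d$ elements. By homogeneity, assume $\|x_D\|=1$. Use (4) with $A=D$, so that $\operatorname{tr}\Delta^\perp+\|h\|\lesssim e$. Let $r=\mathcal A(\Delta)$ and $R=\|r\|_{L^2(\nu)}$.

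*Step 2: the normal component.* Put
$$Y=\big(\operatorname{avg}_m\|x_{Q_m}\|^2\big)\varphi\varphi^*-x\varphi^*-\varphi x^* .$$
Every window in $\mathcal M$ contains the support of $\varphi$. Therefore
$$\operatorname{avg}_m\operatorname{tr}\Delta^\perp_m=\operatorname{avg}_m\big[\operatorname{tr}\Delta_m+\operatorname{tr}(Y_m\Delta_m)\big].$$
The diagonal part $Y^\circ$ of $Y$ is supported in $J$, so $\operatorname{tr}Y_m=\operatorname{tr}Y$ for all $m\in\mathcal M$. Define the certificate
$$\lambda=\mathcal A\big(Y-\tfrac12Y^\circ\big)+1-\tfrac12\operatorname{tr}Y .$$
By (10), for fixed $\Delta$ the mean of $\int\lambda\,\mathcal A(\Delta)\,d\nu$ is exactly $\operatorname{avg}_m\operatorname{tr}\Delta_m^\perp$. Since $\|Y-\frac12Y^\circ\|_*\lesssim1$, (11) bounds the deviation by $C\varepsilon e$, uniformly in $\Delta$. It also gives $\|\lambda\|_{L^2(\nu)}\lesssim1$. Thus $\operatorname{avg}_m\operatorname{tr}\Delta^\perp_m\lesssim R+\varepsilon e$. Positivity of $\Delta^\perp$ and the first bound in (11) yield
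$$\operatorname{tr}\Delta^\perp_J+\int\mathcal A(\Delta^\perp)\,d\nu\lesssim R+\varepsilon e .\tag{12}$$

*Step 3: the tangent component.* Let $\Gamma=xh^*+hx^*$ and $t=\mathcal A(\Gamma)=2\operatorname{Re}(\bar a\,Th)$. Since $t=r-\mathcal A(\Delta^\perp)$ and $\mathcal A(\Delta^\perp)\ge0$, (12) gives
$$\int|t|\,d\nu\lesssim R+\varepsilon e .$$
On the other hand, $t^2=2|a|^2|Th|^2+2\operatorname{Re}(\bar a^2(Th)^2)$. Lemma V.2 with $y=y'=x_D$ and (10) give
$$\int t^2d\nu\ge\mathcal B(\Gamma,\Gamma)-C\varepsilon e^2\ge\|\Gamma_J\|_F^2-C\varepsilon e^2 .$$

To compare the two integrals, fix $\tau_1\ge1$, and take $\eta,\tau$ as in Lemma V.3. Distinguishing whether $|a|>\tau_1$, or $|Th|>\tau\|h\|$, or neither, we have pointwise
$$t^2\le2\tau_1\tau\|h\|\,|t|+4\tau_1^{-2}|a|^4|Th|^2+4\tau_1^2|Th|^2\,\mathbf 1\{|Th|>\tau\|h\|\}.$$
Integrating, and using Lemmas V.2 and V.3, we obtain
$$\|\Gamma_J\|_F^2\lesssim\tau_1\tau\,eR+\big(\tau_1^{-2}+\tau_1^2\eta+(1+\tau_1\tau)\varepsilon\big)e^2 .\tag{13}$$

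*Step 4: summation over patches.* Let $\delta>0$. Choose $\tau_1$ large, then $\eta$ small (which fixes $\tau$), and then $\varepsilon$ small. Since $\Gamma_J$ has rank at most two, (12) and (13) give
$$\|\Delta_{J_j}\|_*\le\operatorname{tr}\Delta^\perp_J+\sqrt2\,\|\Gamma_J\|_F\le\delta e_j+C_\delta R .$$
This inequality is unaffected by the normalization of $x$. The sum of $R^2$ over one period of indices $j$ is at most $C\|r\|^2$. Hence Lemma V.1 gives
$$\sum_je_j^2\le C\delta^2\sum_je_j^2+C'_\delta\|r\|^2 .$$
Choosing $\delta$ with $C\delta^2\le\frac12$ proves (1). ∎

### C. Proof of Proposition IV.3

Let $\mathcal S=\{y\in\mathbb C^N:\|\mathcal A(yy^*-xx^*)\|\le c_0\}$. By (1), this set is compact. Put $v_j=\varphi_j^*y$. Since $v_{j+1}\bar v_j-1=\varphi_{j+1}^*(yy^*-xx^*)\varphi_j$, a small constant $c_0$ ensures that $|v_{j+1}\bar v_j-1|\le\frac12$ on $\mathcal S$. The winding number
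$$\frac1{2\pi}\sum_j\operatorname{Arg}(v_{j+1}\bar v_j)$$
is therefore a continuous integer-valued function on $\mathcal S$. It is invariant under global phase, and it vanishes at the global minimizers $e^{i\phi}x$.

Let $y[n]=x[n]e^{2\pi i\ell n/N}$ for an integer $1\le\ell\le c\sqrt{N/W}$. Its spectrogram is $|a|^2$ translated in frequency by $2\pi\ell/N$. By Parseval's identity and (2),
$$\|\mathcal A(yy^*-xx^*)\|\le\frac{2\pi\ell W}N\big\||a|^2\big\|\lesssim\ell\sqrt{W/N}.$$
For small $c$, this is less than $c_0$. The argument of $v_j$ is within $2\pi\ell b/N$ of $2\pi\ell jb/N$, so the winding number of $y$ is $\ell$.

Now minimize $f_1$ over the compact part of $\mathcal S$ with winding number $\ell$. The minimizer has residual less than $c_0$, so it is an interior point of that part. It is thus a local minimum of $f_1$, and it is not global. Different values of $\ell$ give inequivalent minima. ∎

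## VI. Discussion

For Gaussian windows with polylogarithmic overlap and regular signals, the difficulty of short windows raised in [1] can be removed by lifting. A bounded number of modes lets slow phase drifts unwind, after which no initialization is needed. The same analysis covers large steps $L$.

The result has several limitations. The rank $p_0$ given by the proof is large. Two modes suffice for phase synchronization [11], and we do not know whether they suffice here. The probability statement concerns a fixed signal, and the exponent in $\log^6N$ has not been optimized. Theorem IV.1 applies to any window, but we have verified (1) and (2) only for Gaussian ones. Finally, the argument uses the quartic form of the loss, and does not cover the amplitude loss or the non-convex PhaseCut method of [1].

## References

[1] T. Bendory, Y. C. Eldar and N. Boumal, "Non-convex phase retrieval from STFT measurements," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

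[2] K. Jaganathan, Y. C. Eldar and B. Hassibi, "STFT phase retrieval: Uniqueness guarantees and recovery algorithms," *IEEE J. Sel. Topics Signal Process.*, vol. 10, 2016.

[3] M. Iwen, B. Preskitt, R. Saab and A. Viswanathan, "Phase retrieval from local measurements: Improved robustness via eigenvector-based angular synchronization," arXiv:1612.01182.

[4] T. Bendory, C. Cheng and D. Edidin, "Near-optimal bounds for signal recovery from blind phaseless periodic short-time Fourier transform," arXiv:2112.02836.

[5] G. E. Pfander and P. Salanevich, "Robust phase retrieval algorithm for time-frequency structured measurements," arXiv:1611.02540.

[6] J. Sun, Q. Qu and J. Wright, "A geometric analysis of phase retrieval," arXiv:1602.06664.

[7] A. D. McRae, "Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization," *IEEE Trans. Inf. Theory*, 2026; arXiv:2505.02636.

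[8] S. Burer and R. Monteiro, "A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization," *Math. Program.*, vol. 95, 2003.

[9] J.-F. Cai, Z. Jin, T. Wu and R. Xia, "Stable recovery and benign overparameterized landscapes for phase retrieval from coded diffraction patterns," arXiv:2609.30825.

[10] P. Thibault and A. Menzel, "Reconstructing state mixtures from diffraction measurements," *Nature*, vol. 494, 2013.

[11] A. D. McRae and N. Boumal, "Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs," arXiv:2307.02941.

[12] E. J. Candès and X. Li, "Solving quadratic equations via PhaseLift when there are about as many equations as unknowns," *Found. Comput. Math.*, vol. 14, 2014.

[13] Y. Cherapanamjeri and J. Nelson, "Uniform approximations for randomized Hadamard transforms with applications," *STOC*, 2022.

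[14] N. Boumal, P.-A. Absil and C. Cartis, "Global rates of convergence for nonconvex optimization on manifolds," *IMA J. Numer. Anal.*, vol. 39, 2019.

[15] D. A. Wiley, S. H. Strogatz and M. Girvan, "The size of the sync basin," *Chaos*, vol. 16, 2006.

[16] G. Pisier, *Introduction to Operator Space Theory*. Cambridge Univ. Press, 2003.

[17] A. S. Bandeira, K. Lucca, P. Nizić-Nikolac and R. van Handel, "Matrix chaos inequalities and chaos of combinatorial type," *STOC*, 2025.

[18] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

[19] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[20] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

## Appendix

### A. Proofs of Proposition III.1 and Lemma V.1

For the proposition, let $v_j=\varphi_j^*U$. By (4),
$$\|(U-xv_j)_{D_j}\|_F^2=\operatorname{tr}\Delta^\perp\lesssim e_j .$$
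For neighboring $j,k$ we also have
$$|v_j-v_k|^2=(\varphi_j-\varphi_k)^*\Delta(\varphi_j-\varphi_k)\lesssim e_j/E_j,\qquad (|v_j|-1)^2\le|\varphi_j^*\Delta\varphi_j|\lesssim e_j/E_j .$$
If all $e_j$ vanish, then the $v_j$ equal a single unit vector $v$, and $U=xv$. The converse is clear.

Now suppose that the block energies lie in $[1,\rho]$. Let $v_{\rm av}$ be the mean of the $v_j$, and let $v$ be a nearest unit vector to it. The Poincaré inequality on the discrete torus gives $\sum_j|v_j-v_{\rm av}|^2\lesssim(N/W)^2\sum_je_j$. Also, $|v-v_{\rm av}|\le|v_j-v_{\rm av}|+\big||v_j|-1\big|$ for each $j$. Hence $\|U-xv\|_F^2\lesssim(N/W)^2\sum_je_j$, and the Cauchy–Schwarz inequality completes the proof.

For the lemma, let $A_1,A_2\subset D_j$ share a block $J$, and use (4) with $A=A_1\cup A_2$. Since $\varphi$ is supported in both sets, $\Delta^\perp_{A_i}=P_{A_i}\Delta_{A_i}P_{A_i}^*$ and $(\Delta\varphi)_{A_i}=\Delta_{A_i}\varphi$. Positivity gives $\|\Delta^\perp\|_*\le\operatorname{tr}\Delta^\perp_{A_1}+\operatorname{tr}\Delta^\perp_{A_2}$. Therefore
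$$\|\Delta_{A_1\cup A_2}\|_*\lesssim\|\Delta_{A_1}\|_*+\|\Delta_{A_2}\|_* .$$
The cube $D_j$ is the union of the $11^d$ cubes $J_k$ with $\|k-j\|_\infty\le5$. Adding them one at a time, each sharing a block with an earlier one, proves the lemma. ∎

### B. Proof of Lemma V.2

We use three standard facts. Note also that taking a maximum over $N^{O(d)}$ variables costs only a constant factor in $\|\cdot\|_{(q)}$.

- **Noncommutative Khintchine inequality** [16]. For matrices $A_s$ of size $N^{O(d)}$ and independent standard Gaussians $\gamma_s$, the operator norm of $\sum_s\gamma_sA_s$ has $L^q$ norm at most $C\sqrt q$ times the larger of the norms of the row and column concatenations of the $A_s$.
- **Hypercontractivity** [18]. A Hilbert-space-valued Gaussian polynomial of degree two has $L^q$ norm at most $q$ times its $L^2$ norm.
- **Decoupling.** If $g_1,\dots,g_k$ are independent windows and $g=k^{-1/2}\sum_ig_i$, then the Wick product of $g[s_1],\dots,g[s_k]$ equals $k^{k/2}\,\mathbb E\big[g_1[s_1]\cdots g_k[s_k]\,\big|\,g\big]$. By Jensen's inequality, we may replace Wick products of degree $k\le4$ by products of independent windows, at the cost of a constant.

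*Step 1: a bilinear estimate.* Let $c_m$, $m\in\mathcal M$, be fixed sequences on $\mathbb Z^d$ whose Fourier series are bounded by $\Lambda$. For independent windows $g',g''$, define matrices on $D$ by
$$S^\pm[n,n']=\operatorname{avg}_m\,c_m(n\pm n')\,g'[n-m]\,g''[n'-m].$$
We claim that their operator norms satisfy
$$\|S^-\|_{(q)}\lesssim\frac{q\Lambda}{\sqrt K},\qquad \|S^+\|_{(q)}\lesssim\frac{q\Lambda}{\sqrt K}+q\max_\iota\operatorname{avg}_m|c_m(\iota+m)| .\tag{14}$$

As in [17], apply the Khintchine inequality twice. This bounds the left side by $Cq$ times the largest norm of four matrices. All four are arrangements of the array with entries $c_m(n\pm n')/|\mathcal M|$ at the positions $(n,n',s,t)$ with $n-s=n'-t=m$. The index $n$ labels rows, $n'$ labels columns, and each of $s,t\in Q$ may label either.

If $s$ and $t$ are on the same side, then the columns or the rows have disjoint supports. By Parseval's identity, each has norm at most $\Lambda/\sqrt{|\mathcal M|}$.

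If the rows are $(n,s)$ and the columns are $(n',t)$, the matrix is block diagonal in $m$. The blocks are Toeplitz or Hankel, with norm at most $\Lambda/|\mathcal M|$.

If the rows are $(n,t)$ and the columns are $(n',s)$, the matrix is block diagonal in $\iota=n+t=n'+s$. Within a block, $m=n+n'-\iota$.

- For $S^-$, the map $(n,n')\mapsto(m,n-n')$ is injective. So the block has Frobenius norm at most $\Lambda/\sqrt{|\mathcal M|}$.
- For $S^+$, the entries are $c_m(\iota+m)/|\mathcal M|$, and each $m$ occurs at most once in any row or column. The Schur test gives the last term of (14).

This proves (14). The claim for the first form of the lemma follows by decoupling, with $c_m$ the unit impulse.

*Step 2: the quartic forms.* Up to complex conjugation of the vectors, the second and third forms have the matrix
$$(n_3,n_4)\mapsto\operatorname{avg}_m\sum_{n_1,n_2}y[n_1]\,y'[n_2]\prod_{i=1}^4g[n_i-m].$$
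The sum is constrained by $n_2-n_1=n_3-n_4$ for the second form, and by $n_1+n_2=n_3+n_4$ for the third. By Wick's expansion, the centered matrix is the sum of one term of degree four and six terms of degree two. In each of the latter, one pair of factors is replaced by $\mathbf 1\{n_i=n_l\in Q_m\}$. We decouple each term and bound it separately.

*Degree four.* Condition on the first two windows and apply (14). The Fourier series of $c_m$ is a product of two transforms of fixed unit vectors. Each transform is Gaussian with variance at most one at every point. By Bernstein's inequality, its supremum is at most twice its maximum on a grid of $N^{O(d)}$ points. Hence $\|\Lambda\|_{(q)}\lesssim q$. For the third form we also have
$$\sum_m\mathbb E|c_m(\iota+m)|^2\le\sum_m\ \sum_{n_1+n_2=\iota+m}|y[n_1]|^2|y'[n_2]|^2\le1 .$$
By Cauchy–Schwarz and hypercontractivity, the maximum in (14) has $L^q$ norm at most $Cq/\sqrt K$. The contribution is therefore at most $Cq^2/\sqrt K$.

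*The pair $\{1,2\}$.* Here $c_m$ is deterministic and $\Lambda\le1$. For the third form, $\sum_m|c_m(\iota+m)|\le\sum_n|y[n]y'[n]|\le1$. So (14) gives $Cq/\sqrt K$.

*The pair $\{3,4\}$.* The matrix is diagonal. In each entry, $n_2$ is an injective function of $n_1$. An average of the form $\operatorname{avg}_m g'[n_1-m]g''[n_2-m]$, possibly with some terms omitted, has $L^2$ norm at most $|\mathcal M|^{-1/2}$. Since $\sum_{n_1}|y[n_1]y'[n_2]|\le1$, so does each entry. Hypercontractivity gives $Cq/\sqrt K$.

*The four mixed pairs.* Consider $\{1,3\}$; the others are treated identically. The $(n_3,n_4)$ entry is $y[n_3]y'[n_2]$ times an average of the kind just described. For fixed $n_3$, the index $n_2$ is an injective function of $n_4$. The expected squared Frobenius norm is thus at most $1/|\mathcal M|$, and hypercontractivity gives $Cq/\sqrt K$.

This proves the first inequality of the lemma.

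*Step 3: the form of degree six.* Let $z$ be an independent copy of $g$. Then $g^\pm=(g\pm z)/\sqrt2$ are independent windows. We indicate the window by a subscript on $T$.

A centered real Gaussian lies in $(-\frac32,-\frac12)$ with probability at most $\frac13$. Hence, for any number $\alpha$ and any centered complex-valued Gaussian $\zeta$, we have $|\alpha+\zeta|\ge|\alpha|/2$ with probability at least $\frac23$. Applying this twice, conditionally on $g$, gives the pointwise bound
$$|T_gy|^4|T_gh|^2\lesssim\mathbb E_z\,|T_{g^+}y|^4|T_{g^-}h|^2 .$$
By Jensen's inequality, it suffices to treat independent windows.

Condition on $g^+$. For $\|h\|\le1$, the mean of $\int|T_{g^+}y|^4|T_{g^-}h|^2d\nu$ is at most $\int|T_{g^+}y|^4d\nu$. By (10) and Step 2, this has $L^q$ norm at most $3+Cq^2/\sqrt K$. After decoupling, the centered part is a matrix $S^-$ with $\Lambda=\sup|T_{g^+}y|^4$, and $\|\Lambda\|_{(q)}\lesssim q^2$. By (14), it contributes at most $Cq^3/\sqrt K$. ∎

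### C. A Lemma on Adaptively Chosen Gaussian Sums

For a function $F$ on a probability space, let
$$\Phi_\tau(F)=\|(|F|-\tau)_+\|_{L^2}.$$
This functional is $1$-Lipschitz in $L^2$. It satisfies $\Phi_{\tau+\tau'}(F+F')\le\Phi_\tau(F)+\Phi_{\tau'}(F')$ and $\Phi_\tau(F)\le\|F\|_{L^4}^2/\tau$.

**Lemma C.1.** *Let $g_1,\dots,g_R$ be independent standard Gaussian vectors in $\mathbb R^k$. For each $\alpha$, let $\mathcal S_\alpha$ be a non-empty set of at most $e^H$ linear maps from $\mathbb R^k$ to $L^2$ of a probability space. Suppose that every $S\in\mathcal S_\alpha$ satisfies $\|Sz\|_{L^2}\lesssim\|z\|/\sqrt k$, and $\mathbb E|(Sg_\alpha)(\omega)|^2\le1$ at every point $\omega$. Suppose also that maps with different $\alpha$ have orthogonal ranges. Then*
$$\mathbb E\sup\Phi_\tau\Big(\sum_\alpha w_\alpha S_\alpha g_\alpha\Big)\lesssim\frac1\tau+\sqrt{\frac{H+\log(2Rk)}k},$$
*where the supremum is over $S_\alpha\in\mathcal S_\alpha$ and $w_\alpha\ge0$ with $\sum_\alpha w_\alpha^2\le1$.*

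*Proof.* We use Talagrand's transportation inequality [19] in its triangular form. Given a law on $\mathbb R^n$ with a density, map each coordinate to $\mathcal N(0,1)$ by the increasing rearrangement of its conditional law given the earlier coordinates. The mean squared displacement is then at most twice the relative entropy of the law with respect to the standard Gaussian. This is the one-dimensional inequality combined with the chain rule for entropy.

Round the weights down to multiples of $1/(Rk)$. By orthogonality, this changes the expected supremum by at most $C/k$. The supremum is now over a finite set. Let $F$ be the maximizing sum, with ties broken by a fixed rule.

Sort the indices by decreasing weight. For $l\ge0$, let group $l$ consist of positions $2^l,\dots,2^{l+1}-1$ (the last group may be shorter). Define:

- $\mathcal L_l$, the ordered list of triples $(\alpha,w_\alpha,S_\alpha)$ in groups $0,\dots,l$;
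- $G_l$, the concatenation of the vectors $g_\alpha$ in group $l$;
- $\bar w_l$, the largest weight in group $l$.

The ordering gives $\bar w_l^2\le2^{-l}$ and $\sum_l2^l\bar w_l^2\le3$. The list $\mathcal L_l$ takes at most $n_l=\exp(2^{l+1}H')$ values, where $H'=H+2\log(2Rk)$. Let $\pi_l$ be the probability of its realized value.

Given $\mathcal L_l$, the vector $(G_0,\dots,G_l)$ is a standard Gaussian vector conditioned on an event of probability $\pi_l$. Its relative entropy is at most $\log(1/\pi_l)$. Apply the triangular map, and let $G_l'$ be the last group of its output. Then $G_l'$ is a function of $(\mathcal L_l,G_0,\dots,G_l)$. It is standard Gaussian conditionally on $(\mathcal L_l,G_0,\dots,G_{l-1})$, and
$$\mathbb E\big[\|G_l-G_l'\|^2\,\big|\,\mathcal L_l\big]\le2\log\frac1{\pi_l}\le2^{l+2}H'+\frac2{n_l\pi_l}.$$
Note that $\mathbb E[1/(n_l\pi_l)]\le1$. Let $F'$ be obtained from $F$ by replacing every $G_l$ by $G_l'$. Since $\bar w_l$ is determined by $\mathcal L_l$, orthogonality gives
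$$\mathbb E\|F-F'\|_{L^2}^2\lesssim\frac1k\sum_l\mathbb E\big[\bar w_l^2\|G_l-G_l'\|^2\big]\lesssim\frac{H'}k .$$

Fix a point $\omega$. The data $(\mathcal L_l,G_0,\dots,G_{l-1})$ determine the contributions of groups $0,\dots,l-1$ to $F'(\omega)$. Given these data, the contribution of group $l$ is a centered Gaussian whose variance is at most the sum of its squared weights. These sums add up to at most one. The exponential supermartingale therefore gives $\mathbb E\exp(t\operatorname{Re}F'(\omega))\le e^{t^2/2}$ for all real $t$, and likewise for the imaginary part. Hence $\mathbb E\|F'\|_{L^4}^4\lesssim1$. The lemma follows from
$$\Phi_\tau(F)\le\|F-F'\|_{L^2}+\|F'\|_{L^4}^2/\tau .\qquad∎$$

### D. Proof of Lemma V.3

Let $\alpha$ range over the $L^d$ residue classes modulo $L$, and let $h_\alpha$, $g_\alpha$ be the restrictions to class $\alpha$. Each class has $K$ points in $Q$ and $k=3^dK$ points in $D$. Shifts preserve the classes, so Parseval's identity gives, for any window $z$,
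$$\|T_zh\|_{L^2(\nu)}^2=\sum_n|h[n]|^2\operatorname{avg}_mz[n-m]^2\lesssim\frac1K\sum_\alpha\|h_\alpha\|^2\|z_\alpha\|^2 .\tag{15}$$
In particular, $\sup_{\|h\|\le1}\Phi_\tau(T_gh)$ is $CK^{-1/2}$-Lipschitz in $g$. Also, $|F|\mathbf 1\{|F|>2\tau\}\le2(|F|-\tau)_+$. By Gaussian concentration, it suffices to make $\mathbb E\sup_h\Phi_\tau(Th)$ arbitrarily small by taking $\tau$ large and $\epsilon:=\sqrt{\log N/K}$ small.

Fix $\kappa\ge2$. Write $h=h^{\rm s}+h^{\rm f}$, where $h^{\rm s}$ keeps the entries of each class $\alpha$ that exceed $\kappa\|h_\alpha\|/\sqrt k$ in modulus.

*Step 1: the sparse part.* Each $h^{\rm s}_\alpha$ has at most $k/\kappa^2$ non-zero entries. The unit vectors with this sparsity have a $1/\kappa$-net of cardinality $e^H$, with $H\lesssim k\kappa^{-2}\log\kappa$. Replace the direction of each $h^{\rm s}_\alpha$ by a net point. By (15), the $L^2(\nu)$ error is at most $C\kappa^{-1}\max_\alpha\|g_\alpha\|/\sqrt K$, whose mean is at most $C/\kappa$ when $\epsilon\le1$.

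For net points $y$ in class $\alpha$, the maps $g_\alpha\mapsto T_{g_\alpha}y$ on $\mathbb R^K$ satisfy the hypotheses of Lemma C.1. Indeed, (15) gives the norm bound, the variance is at most $\|y\|^2=1$, and different classes involve different exponentials $e^{-in\cdot\theta}$. Hence
$$\mathbb E\sup_h\Phi_\kappa(Th^{\rm s})\lesssim\frac{\sqrt{\log\kappa}}\kappa+\epsilon .\tag{16}$$

*Step 2: reducing the flat part to pairs of shifts.* Let $\tilde g$ be $g$ clipped to $[-\kappa,\kappa]$. The norm $\|(g-\tilde g)_\alpha\|$ is $1$-Lipschitz in $g$ and has mean at most $C\sqrt K/\kappa$. By (15),
$$\mathbb E\sup_h\|T_{g-\tilde g}h^{\rm f}\|_{L^2(\nu)}\lesssim\kappa^{-1}+\epsilon .\tag{17}$$

Let $F=T_{\tilde g}h^{\rm f}$. Each $F(m,\cdot)$ has $L^2(\mathbb T^d)$ norm at most $\kappa$. For $\delta\in(0,1)$, let
$$\mathcal Y=\{y\in L^2(\mathbb T^d):\|y\|_{L^2}\le1,\ \|y\|_{L^1}\le\delta\},\qquad \hat y[n]=\int\overline{y(\theta)}\,e^{-in\cdot\theta}d\theta .$$
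The functions $y_m=\kappa^{-1}F(m,\cdot)\mathbf 1\{|F(m,\cdot)|>\kappa/\delta\}$ belong to $\mathcal Y$, and
$$\Phi_{\kappa/\delta}(F)^2\le\kappa\sum_nh^{\rm f}[n]\operatorname{avg}_m\tilde g[n-m]\,\hat y_m[n].$$

Put $w_\alpha=\|h_\alpha\|$, and $t_n=\kappa^4w_\alpha/\sqrt k$ for $n\in D$ in class $\alpha$. Then $|h^{\rm f}[n]|\le t_n/\kappa^3$. Let $\Pi_t$ be the projection of $\mathbb C$ onto the disc of radius $t$, so that $|z-\Pi_tz|\le|z|^2/t$. Replacing each $\hat y_m[n]$ by $\Pi_{t_n}\hat y_m[n]$ changes the right side above by at most $1/\kappa$. Cauchy–Schwarz in $n$ then gives
$$\sup_h\Phi_{\kappa/\delta}(F)^2\le\frac1\kappa+\kappa\big(\operatorname{avg}_{m,m'}X_{m,m'}\big)^{1/2},\tag{18}$$
where
$$X_{m,m'}=\sup_{w,y,y'}\sum_{n\in D}\tilde g[n-m]\,\tilde g[n-m']\operatorname{Re}\Big(\Pi_{t_n}\hat y[n]\;\overline{\Pi_{t_n}\hat y'[n]}\Big).$$
The supremum is over $w\ge0$ with $\|w\|\le1$, and over $y,y'\in\mathcal Y$. Clearly $0\le X_{m,m'}\le\kappa^2$.

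*Step 3: one pair of shifts.* Let $m\ne m'$. The edges $\{n-m,n-m'\}$, for $n\in Q_m\cap Q_{m'}$, form disjoint paths in $Q$. Hence the signs of the products $\tilde g[n-m]\tilde g[n-m']$ are independent and uniform, and they are independent of the magnitudes. By the contraction principle and the comparison of Rademacher and Gaussian averages [20], we may replace these products by independent standard Gaussians $\gamma_n$, at the cost of a factor $C\kappa^2$ in $\mathbb EX_{m,m'}$.

Next, write
$$\operatorname{Re}\big(\Pi_tz\,\overline{\Pi_tz'}\big)=\Psi(t^2,tz,tz'),\qquad \Psi(s,\zeta,\zeta'):=s^{-1}\operatorname{Re}\big(\Pi_s\zeta\,\overline{\Pi_s\zeta'}\big),$$
with $\Psi=0$ at $s=0$. The projection $\Pi_s\zeta$ is bounded by $s$ and is $1$-Lipschitz in each of $s$ and $\zeta$. So $\Psi$ is Lipschitz with an absolute constant. The Sudakov–Fernique inequality [20] therefore gives
$$\mathbb EX_{m,m'}\lesssim\kappa^2\Big(\mathbb E\sup_w\sum_n\gamma_nt_n^2+\mathbb E\sup_{w,y}\Big|\sum_n\gamma_nt_n\hat y[n]\Big|\Big).$$

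The first supremum is at most $\kappa^8\max_\alpha|k^{-1}\sum_{n\in\alpha}\gamma_n|$, whose mean is at most $C\kappa^8\epsilon$. The sum in the second equals $\kappa^4\int\bar yF_w\,d\theta$, where
$$F_w(\theta)=\sum_\alpha w_\alpha k^{-1/2}\sum_{n\in\alpha}\gamma_ne^{-in\cdot\theta}.$$
For $y\in\mathcal Y$ we have $|\int\bar yF_w\,d\theta|\le\Phi_{\tau'}(F_w)+\tau'\delta$. Take $\tau'=\delta^{-1/2}$ and apply Lemma C.1 with $H=0$. The second expectation is then at most $C\kappa^4(\sqrt\delta+\epsilon)$. Thus $\mathbb EX_{m,m'}\lesssim\kappa^{10}(\sqrt\delta+\epsilon)$.

The diagonal terms contribute at most $\kappa^2/|\mathcal M|$ to the average in (18). Consequently,
$$\mathbb E\sup_h\Phi_{\kappa/\delta}(T_{\tilde g}h^{\rm f})^2\lesssim\kappa^{-1}+\kappa^6\big(\sqrt\delta+\epsilon\big)^{1/2}.\tag{19}$$

Finally, choose $\kappa$ large, then $\delta$ small, and then $\epsilon$ small. By (16), (17) and (19), $\mathbb E\sup_h\Phi_{\kappa+\kappa/\delta}(Th)$ can be made arbitrarily small. All these choices depend only on $\eta$ and $d$. ∎
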